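# Detecting Change from a Small Summary of the Past

Claude

*Autonomous unpublished manuscript*

## Abstract

A window-based change detector has to remember its reference window. Ben-David, Gehrke and Kifer proved that two windows reveal every change of size $\epsilon$ over a family of sets of VC-dimension $d$. Their test keeps about $\epsilon^{-2}$ reference points, and $\epsilon$-approximations reduce this to about $M=\epsilon^{-2d/(d+1)}$. We show that their detection guarantee survives much stronger compression, and we determine how much. With windows of $m$ points, and with changes below $\eta\le\epsilon/4$ to be ignored, the optimal summary has size
$$\frac{M^2}{m}+\frac{\eta^2}{\epsilon^2}\,M+\frac1\epsilon$$
up to logarithmic factors, in the worst case over families. On finite domains the last term can be replaced by a power of the logarithm of the domain size. The windows need be no longer than they are without compression.

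## 1 Introduction

To notice that a data stream has changed, one must keep some record of how it used to behave. Ben-David, Gehrke and Kifer [8] keep a reference window $S_1$, drawn from a distribution $P_1$, and compare it with a current window $S_2$, drawn from $P_2$. They measure change over a family $\mathcal A$ of sets by
$$d_{\mathcal A}(P_1,P_2)=2\sup_{A\in\mathcal A}|P_1(A)-P_2(A)|.$$
Their basic theorem [8, Theorem 3.1] says that, if $\mathcal A$ has finite VC-dimension, the two windows estimate the change in every $A\in\mathcal A$ at once. Bounds on false alarms and missed detections follow.

That theorem uses all of $S_1$. In this paper we strengthen it so that it uses only a summary of $S_1$, and we find the smallest summary that suffices.

### 1.1 Applications

**Archives.** A system may wish to compare today's data with many earlier periods. It must keep one summary per period, long after the raw data have been deleted.

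**Remote Monitoring.** A baseline recorded at one site may have to be checked against readings at another. The size of the summary is then the length of the message.

### 1.2 Statistical Requirements

As in [8], the points are independent and their distributions are arbitrary. We require control of both kinds of error, with no increase in window length. We also let the user name a *tolerance* $\eta$, below which changes should not raise an alarm. The case $\eta=0$ is ordinary change detection. When $\eta$ is comparable to $\epsilon$, the problem amounts to estimating the change.

### 1.3 A Discussion of Known Summaries

The theorem of [8] uses windows of $O(d\epsilon^{-2}\log(1/\epsilon))$ points. Sharper uniform convergence bounds remove the logarithm [19, 25]. The reference window can then be replaced by an *$\epsilon$-approximation*, a subsample that preserves the weight of every set of $\mathcal A$ to within $\epsilon$. About
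$$M=\epsilon^{-2d/(d+1)}$$
points suffice [20, 21], and they can be maintained over a stream [1, 5]. To our knowledge this is the smallest summary previously known for general VC families.

An $\epsilon$-approximation can be read on its own, which is more than a detector needs. If nothing has changed, the current window resembles the reference window and can help to decode the summary. If decoding fails, the failure is itself evidence of change.

### 1.4 Our Contributions

Our main result, Theorem 3.1, turns this observation into a summary whose size is optimal, up to logarithmic factors, jointly in $\epsilon$, $\eta$ and $m$. For $\eta=0$ and the shortest windows, $m\asymp\epsilon^{-2}$, the sizes compare as follows (logarithms omitted).

| Record of the reference window | VC-dimension $d$ | Halfplanes |
|---|---|---|
| Whole window [8] | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| $\epsilon$-approximation [21] | $\epsilon^{-2+2/(d+1)}$ | $\epsilon^{-4/3}$ |
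| This paper, any domain | $\epsilon^{-2+4/(d+1)}+\epsilon^{-1}$ | $\epsilon^{-1}$ |
| This paper, finite domain | $\epsilon^{-2+4/(d+1)}$ | $\epsilon^{-2/3}$ |

Longer windows permit smaller summaries. On a finite domain, with $\eta=0$, polylogarithmically many bits suffice once $m\ge M^2$.

The saving has a price: the detector may announce a change without estimating it. Our lower bound shows that a detector which always estimates needs size about $M$.

Section 2 describes the model. Section 3 constructs the summary, and Section 4 gives matching lower bounds. Section 5 gives a one-pass variant whose entire memory is polynomially smaller than $M$ when $\eta=0$. Sections 6 and 7 discuss related and future work. Proofs are in the appendices.

## 2 A Meta-Algorithm with a Summarized Reference Window

Throughout, $S_1$ and $S_2$ are independent i.i.d. samples of $m$ points from distributions $P_1$ and $P_2$ on a domain $X$. We write $S(A)$ for the fraction of a sample $S$ that lies in $A$, and we make the usual measurability assumptions. Put
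$$\Delta(A)=P_2(A)-P_1(A),\qquad \mathcal D=\{A\setminus A' : A,A'\in\mathcal A\cup\{\emptyset\}\}.$$
Tolerance is measured over the family $\mathcal D\supseteq\mathcal A$.

**Definition 1 (summary).** A *summary* of $S_1$ is a list of points of $S_1$ together with a string of bits. Its *size* is the number of points plus the number of bits. An encoder computes it from $S_1$ alone. A decoder receives the summary and $S_2$. Both may toss coins, but they share none.

**Definition 2 (comparison).** An encoder and decoder form an *$(\epsilon,\eta,\delta)$-comparison* if, for all $P_1,P_2$, with probability at least $1-\delta$ one of the following happens:

- the decoder outputs a function $\hat\Delta$ with $|\hat\Delta(A)-\Delta(A)|\le\epsilon$ for all $A\in\mathcal A$;
- the decoder outputs CHANGE, and $d_{\mathcal D}(P_1,P_2)>\eta$.

For $\eta=2$ the second outcome is impossible, and we recover the uniform estimate of [8, Theorem 3.1].

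**Definition 3 (test).** An encoder and decoder form an *$(\epsilon,\eta,\delta)$-test* if they raise an alarm with probability at most $\delta$ when $d_{\mathcal D}(P_1,P_2)\le\eta$, and with probability at least $1-\delta$ when $d_{\mathcal A}(P_1,P_2)\ge\epsilon$.

For $\eta\le\epsilon/4$, an $(\epsilon/6,\eta,\delta)$-comparison gives an $(\epsilon,\eta,\delta)$-test, by the rule in step 3 below. This is because $\epsilon/8+\epsilon/6<\epsilon/3=\epsilon/2-\epsilon/6$.

**Algorithm 1: MONITOR**

1. Summarize the first $m$ points and discard them.
2. Slide a window of $m$ points over the rest of the stream, running the decoder at each position.
3. If the output is CHANGE, or if $\sup_A|\hat\Delta(A)|\ge\epsilon/3$, raise an alarm and restart.

Take $\delta=p/n$. By a union bound, the probability of an alarm during the first $n$ points of an unchanging stream is at most $p$. This is the size$(n,p)$ guarantee of [8]. A lasting change of $\mathcal A$-distance at least $\epsilon$, occurring after the reference window, is caught within $m$ points with probability at least $1-\delta$.

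## 3 Comparing Two Samples Through a Summary

### 3.1 Technical preliminaries

Let $\Pi_{\mathcal A}(n)$ be the largest number of traces of $\mathcal A$ on $n$ points. We fix an integer $d\ge2$ and assume that
$$\Pi_{\mathcal A}(n)\le 2n^d\quad\text{for all }n\ge1.$$
By Sauer's lemma this holds for every family of VC-dimension at most $d$. It also holds for halfspaces in $\mathbb R^d$. It implies that the VC-dimension $v$ of $\mathcal A$ is bounded in terms of $d$, and that $\Pi_{\mathcal D}(n)\le9n^{2d}$.

Let $0<\epsilon,\delta\le1/2$. Implied constants may depend on $d$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log(1/(\epsilon\delta))$. In statements about a finite domain they also hide powers of $\log|X|$. We use four known facts.

**Fact 1** [19, 25]. There is an absolute constant $C\ge2$ with the following property. If $m\ge m_0:=C(v+\ln(1/\delta))/\epsilon^2$, then an $m$-point sample $S$ from any $P$ satisfies $\sup_{A\in\mathcal A}|S(A)-P(A)|\le\epsilon/8$ with probability at least $1-\delta/8$.

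**Fact 2** (the relative deviation inequalities [9, Theorem 5.1]). For any family $\mathcal F$ and an $n$-point sample $S$ from $P$,
$$\Pr\Big[\exists F\in\mathcal F:\ \big|\sqrt{S(F)}-\sqrt{P(F)}\big|>u\Big]\le8\,\Pi_{\mathcal F}(2n)\,e^{-nu^2/4}.$$

**Fact 3** (the packing lemma [16, 20]). For any sample $T$ and $0<\rho\le1$, a subfamily of $\mathcal A$ whose distinct members satisfy $T(A\triangle A')>\rho$ has $O(\rho^{-d})$ members.

**Fact 4.** Let $S$ be any sample.

- (a) $S$ contains $O(\epsilon^{-1}\log(1/\epsilon))$ points such that $S(A\triangle A')\le\epsilon/4$ whenever $A,A'\in\mathcal A$ agree on them [17].
- (b) $S$ has an $(\epsilon/2)$-approximation of $\tilde O(M)$ points [21].
- (c) Any $n\ge2$ members of $\mathcal A$ cut $X$ into $n^{O(1)}$ cells [4].

We also use the elementary implication
$$|\sqrt a-\sqrt b|\le u\ \Longrightarrow\ |a-b|\le u(2\sqrt a+u).\tag{1}$$

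Set $\ell=4\ln(576(2m)^{2d}/\delta)$. Call a sample $S$ of $n\le m$ points from $P$ *faithful* if $|\sqrt{S(D)}-\sqrt{P(D)}|\le\sqrt{\ell/n}$ for all $D\in\mathcal D$. By Fact 2, this fails with probability at most $\delta/8$.

### 3.2 Statistical Guarantees

**Theorem 3.1.** Let $m\ge m_0$ and $\eta\ge0$, and put
$$B=\frac{M^2}{m}+M\min\Big\{1,\frac{\eta^2}{\epsilon^2}\Big\}.$$

- (a) On a finite domain there is an $(\epsilon,\eta,\delta)$-comparison with summaries of size $\tilde O(B+1)$.
- (b) On any domain there is one with summaries of size $\tilde O(B+1/\epsilon)$. This bound does not depend on the domain.

The plan is to attach to each sample $S$ a random description, whose law $\mu_S$ moves little when $S$ is replaced by a similar sample. The encoder stores only a hash of the description. The decoder looks for a match among the descriptions that are plausible for $S_2$.

We first say what "similar" means. Call the pair $(S_1,S_2)$ *close* if
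$$|S_1(D)-S_2(D)|\le4\sqrt{\ell S_1(D)/m}+5\ell/m+2\eta\qquad\text{for all }D\in\mathcal D.\tag{2}$$

**Claim 3.1.** If $d_{\mathcal D}(P_1,P_2)\le\eta$ and both windows are faithful, then they are close.

Close samples agree best on light sets, so we break each $A$ into light pieces.

**Definition 4 (chain).** Let $T$ be a sample and $J\ge0$. Put $\mathcal A_0=\{\emptyset\}$ and $\mathcal A_{J+1}=\mathcal A$. For $1\le j\le J$, let $\mathcal A_j$ be a maximal subfamily of $\mathcal A$ whose distinct members satisfy $T(A\triangle A')>2^{-j}$. For $0\le j\le J$, choose $\pi_jA\in\mathcal A_j$ with $T(A\triangle\pi_jA)\le2^{-j}$, and put
$$\mathcal D_j=\{A\setminus\pi_jA,\ \pi_jA\setminus A\ :\ A\in\mathcal A_{j+1}\}.$$
All choices follow a fixed rule, so $T$ and $J$ determine the chain.

By Fact 3, $|\mathcal D_j|=O(2^{jd})$ for $j<J$. Writing $A_{J+1}=A$ and $A_j=\pi_jA_{j+1}$, we have
$$1_A=\sum_{j=0}^{J}\big(1_{A_{j+1}\setminus A_j}-1_{A_j\setminus A_{j+1}}\big).\tag{3}$$

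The levels $j<J$ are small enough to describe one set at a time. The last level is too large for that, and we describe it by sample points. Points of $S_1$ would be useless here, since $S_2$ need not contain any of them. We therefore draw synthetic points from a regularized maximum entropy fit. The next lemma shows that the fit is stable in Kullback–Leibler divergence, with a *quadratic* dependence on the perturbation.

**Lemma 3.1.** Let $X$ be finite, let $\mathcal F$ be a family of $N$ subsets of $X$, and let $\gamma>0$. To each distribution $S$ on $X$ one can assign a distribution $R_S$ such that $|R_S(F)-S(F)|\le\gamma$ for all $F\in\mathcal F$, and
$$\mathrm{KL}(R_S\|R_{S'})\le\frac{\ln^2(2N|X|)}{4\gamma^2}\,\max_{F\in\mathcal F}|S(F)-S'(F)|^2\qquad\text{for all }S,S'.$$

We call $R_S$ the *$(\mathcal F,\gamma)$-fit* of $S$. Cutting the chain at $2^J\approx\epsilon^{-2/(d+1)}$ balances the costs of the two kinds of level.

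**Lemma 3.2.** Let $X$ be finite, let $\eta\le\epsilon$ and $m_0\le m\le\lceil\max\{m_0,M^2\}\rceil$, and put $\beta=\epsilon^4\delta^2/128$. There is a finite set $\Omega$ of descriptions, each $\omega\in\Omega$ specifying numbers $\omega(A)$ for $A\in\mathcal A$. For each $m$-point sample $S$ there is a distribution $\mu_S$ on $\Omega$ such that:

- (i) with probability at least $1-\beta$ over $\omega\sim\mu_S$, we have $|\omega(A)-S(A)|\le\epsilon/2$ for all $A\in\mathcal A$;
- (ii) for every close pair, $\mathrm{KL}(\mu_{S_1}\|\mu_{S_2})=\tilde O(B+1)$.

Finally, divergence can be converted into bits. The following is a one-message form of the sampling protocol of Braverman and Rao [10].

**Lemma 3.3.** Let $\kappa\ge0$ and $0<\beta\le1/2$. Suppose an encoder knows a distribution $\mu$ on a finite set $\Omega$, a decoder knows a distribution $\nu$ on $\Omega$, and they share coins. The encoder can draw $\omega\sim\mu$ and send $O(\kappa+\log(1/\beta))$ bits so that, except with probability $\beta$, the decoder outputs $\omega$ or gives up. If $\mathrm{KL}(\mu\|\nu)\le\kappa$, it gives up with probability at most $1/2$.

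Appendix A proves these statements, removes the shared coins, and reduces arbitrary domains to finite ones.

## 4 Tight Bounds on the Size of the Summary

Each term in Theorem 3.1 is necessary, even for the easier task of testing. The two terms of $B$ are forced on a small finite domain.

**Theorem 4.1.** For every sufficiently small $\epsilon$ there is a family of VC-dimension at most $d$, on at most $\epsilon^{-2}$ points, with the following property. For all $m\ge\epsilon^{-2}$ and $0\le\eta\le\epsilon/4$, every $(\epsilon,\eta,1/3)$-test needs summaries of size $\tilde\Omega(B+1)$.

The remaining term is the cost of a guarantee that does not depend on the domain. It arises already for the Kolmogorov–Smirnov distance.

**Theorem 4.2.** Let $\mathcal A$ be the family of initial segments of $\mathbb R$. For any $m$, and any finite bound on the number of bits, an $(\epsilon,0,1/3)$-test must store $\Omega(1/\epsilon)$ points.

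A comparison with tolerance $\eta$ is also a comparison with any smaller tolerance. Hence both parts of Theorem 3.1 are optimal for every $\eta$, up to logarithmic factors, in the worst case over families.

The proof of Theorem 4.2 also explains why we work with $d_{\mathcal A}$ rather than the relativized discrepancy $\phi_{\mathcal A}$ of [8]. Over intervals, detecting $\phi_{\mathcal A}\ge\epsilon$ requires $\Omega(\epsilon^{-2})$ stored points, so there is essentially nothing to save.

## 5 Algorithms

Theorem 3.1 bounds what is kept of the reference window. It does not bound the memory used to compute or decode the summary. Linear sketches give a weaker bound that covers everything held between arrivals.

**Theorem 5.1.** Let $m\ge m_0$ and $\eta\le\epsilon$. On any domain there is an $(\epsilon,\eta,\delta)$-comparison that reads $S_1$ and then $S_2$ in one pass, and holds
$$\tilde O\Big(\epsilon^{-2}\big(m^{-1/d}+\eta^{2/(d+1)}+\epsilon\big)\Big)$$
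points and bits between arrivals.

For $\eta=0$ this is $\tilde O(\epsilon^{-2+2/d})$ even with the shortest windows, which is polynomially smaller than $M$. The algorithm stores a short prefix of each window for the last level of the chain, and sketches the other levels. We make no optimality claim for this variant.

## 6 Related Work

The closest work on the model is that of Andoni, Malkin and Nosatzki [3]. They trade samples against communication for two-party closeness testing in total variation. Diakonikolas, Gouleakis, Kane and Rao [14] study total variation testing with limited memory or communication. Those trade-offs depend polynomially on the domain size, which the $\mathcal A$-distance was designed to avoid.

Lebeda and Tětek [18] use a dyadic decomposition to test identity to a *known* distribution on the line in polylogarithmic space. Theorem 4.2 shows that an unknown reference, seen once beforehand, behaves differently. Bun, Desai and Ferreira Pinto [11] study the sample complexity of testing against general classes of distinguishers.

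Several ideas in our proofs come from elsewhere. Maximum entropy with relaxed constraints is analyzed in [15]. Correlated sampling of a stable algorithm's output is a standard route to replicability [12]. Adding noise to a low-dimensional part of a query family and fitting the rest appears in private query release [23].

Our lower bound on the sampling term follows the Fisher information method of [7]. The tolerance term comes by reduction from the gap-$\ell_\infty$ problem [6, 24]. Theorem 4.2 uses Ramsey's theorem in the manner of [26]. The case $\eta\ge\epsilon$ of Theorem 3.1 is the known bound of [21]. What is new is the construction below that threshold and the matching three-term characterization.

## 7 Conclusions and Future Work

A change detector can forget polynomially more of its reference window than an $\epsilon$-approximation does, without lengthening its windows. We have determined how much more, up to logarithmic factors, for each fixed VC-dimension $d\ge2$.

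Our results concern information rather than running time, and the decoder of Lemma 3.3 performs an exhaustive search. An efficient version would be useful. It would also be interesting to find the optimal size for each individual family, and to decide whether tolerance can be measured over $\mathcal A$ instead of $\mathcal D$ at the same cost.

## A Proof of Theorem 3.1

*Proof of Claim 3.1.* Put $u=\sqrt{\ell/m}$ and $a=S_1(D)$. By (1), $|S_1(D)-P_1(D)|\le u(2\sqrt a+u)$. Since $\sqrt{P_2(D)}\le\sqrt a+u+\sqrt\eta$, (1) also gives
$$|S_2(D)-P_2(D)|\le u(2\sqrt a+3u+2\sqrt\eta).$$
Add these two bounds to $|\Delta(D)|\le\eta$, and use $2u\sqrt\eta\le u^2+\eta$. □

*Proof of Lemma 3.1.* Let $\lambda=\gamma/\ln(2N|X|)$, let $U$ be uniform on $X$, and write $z(R)=(R(F))_{F\in\mathcal F}$. Define
$$\Psi(y)=\lambda\ln\Big(\frac1{2N}\sum_{F}\big(e^{y_F/\lambda}+e^{-y_F/\lambda}\big)\Big).$$
Let $R_S$ minimize the strictly convex function $\lambda\,\mathrm{KL}(R\|U)+\Psi(z(R)-z(S))$ over distributions $R$.

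The value at $R=S$ is at most $\lambda\ln|X|$, and $\Psi(y)\ge\|y\|_\infty-\lambda\ln(2N)$. Hence $\|z(R_S)-z(S)\|_\infty\le\gamma$.

Write $R=R_S$ and $y=z(R)-z(S)$. Let $w$ be the distribution on $\mathcal F\times\{+,-\}$ with $w_{F,\pm}\propto e^{\pm y_F/\lambda}$. Then $a=\nabla\Psi(y)$ has coordinates $a_F=w_{F,+}-w_{F,-}$. The minimizer has full support, because $p\ln p$ has slope $-\infty$ at $0$. The first-order condition therefore reads
$$\lambda\ln R(x)=\text{const}-\sum_Fa_F1_F(x).$$

Use primes for the objects belonging to $S'$. Let $H(R,R')=\sum_x(R(x)-R'(x))\ln(R(x)/R'(x))$, the sum of the two KL divergences. Then
$$\lambda H(R,R')=-\langle a-a',z(R)-z(R')\rangle=-\langle a-a',y-y'\rangle-\langle a-a',z(S)-z(S')\rangle .$$
Put $t=\|w-w'\|_1$ and $\xi=\|z(S)-z(S')\|_\infty$. By the definition of $w$ and Pinsker's inequality,
$$\langle a-a',y-y'\rangle=\lambda H(w,w')\ge\lambda t^2.$$
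Also $\|a-a'\|_1\le t$. Thus $\lambda H(R,R')\le t\xi-\lambda t^2\le\xi^2/(4\lambda)$. □

*Proof of Lemma 3.2.* Choose $r=2^J$ with $\epsilon^{-2/(d+1)}\le r<2\epsilon^{-2/(d+1)}$. Then $r^d\asymp M$, $r^{d+1}\asymp\epsilon^{-2}$ and $r\le m$. In particular,
$$B\asymp r^{2d}/m+r^{2d+1}\eta^2.$$
Put $\gamma=\epsilon/(8(J+1))$, so that $\gamma\le1/r$. Put $\Lambda=4\ln(100|X||\mathcal D|/\beta)$, which is $\tilde O(1)$ because $|\mathcal D|\le9|X|^{2d}$.

A description of $S$ has three parts. The second and third are drawn independently given the first.

1. A sample $T$ of $\lceil\Lambda r^2\rceil$ points from the $(\mathcal D,1/r)$-fit of $S$. It determines a chain $\mathcal D_0,\dots,\mathcal D_J$.
2. For each $D\in\bigcup_{j<J}\mathcal D_j$, an independent binomial variable $b_D$ with $k=\lceil9\Lambda/\gamma^2\rceil$ trials and success probability $(1+S(D))/3$.
3. A sample $T'$ of $\lceil25\Lambda/(r\gamma^2)\rceil$ points from the $(\mathcal D_J,\gamma)$-fit of $S$.

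Estimate $S(D)$ by $3b_D/k-1$ on the levels $j<J$, and by $T'(D)$ on level $J$. Define $\omega(A)$ by combining these estimates as in (3).

*Accuracy.* Call $T$ *good* if $|T(D)-S(D)|\le2/r$ for all $D\in\mathcal D$. By Hoeffding's inequality, this fails with probability at most $2|\mathcal D|e^{-2\Lambda}$. For good $T$,
$$S(D)\le3\cdot2^{-j}\qquad(D\in\mathcal D_j,\ 0\le j\le J).\tag{4}$$
Again by Hoeffding's inequality, all estimates from part 2 are within $\gamma$, except with probability $2|\mathcal D|e^{-2\Lambda}$.

For good $T$, the fit $R$ in part 3 satisfies $R(D)\le4/r$ on $\mathcal D_J$. Apply Fact 2 to each single set, with $u=\gamma\sqrt r/5$. Except with probability $8|\mathcal D|e^{-\Lambda/4}$, (1) gives
$$|T'(D)-R(D)|\le u(4/\sqrt r+u)\le\gamma\qquad(D\in\mathcal D_J).$$

The three failure probabilities sum to at most $\beta$. Outside these failures, each of the $2(J+1)$ terms in (3) is estimated within $2\gamma$. The total error is at most $\epsilon/2$, which proves (i).

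*Stability.* Let $(S_1,S_2)$ be close. We apply the chain rule for KL divergence. By (2) and Lemma 3.1, part 1 contributes
$$\tilde O\big(r^2\cdot r^2(1/m+\eta^2)\big).$$
This is $\tilde O(B)$, since $d\ge2$.

Now condition on $T$, so that both laws use the same chain. Suppose $T$ is good for $S_1$. By (2), (4) and $2^j\le m$,
$$|S_1(D)-S_2(D)|^2=\tilde O(2^{-j}/m+\eta^2)\qquad(D\in\mathcal D_j).\tag{5}$$
Bernoulli distributions with parameters $p,p'\in[1/3,2/3]$ have divergence at most $\frac92(p-p')^2$. So part 2 contributes
$$\tilde O\Big(\epsilon^{-2}\sum_{j<J}2^{jd}\big(2^{-j}/m+\eta^2\big)\Big)=\tilde O\big(r^{2d}/m+r^{2d+1}\eta^2\big).$$
By Lemma 3.1, part 3 contributes
$$\tilde O\Big(\frac1{r\epsilon^2}\cdot\frac1{\epsilon^2}\Big(\frac1{rm}+\eta^2\Big)\Big)=\tilde O\big(r^{2d}/m+r^{2d+1}\eta^2\big).$$

If $T$ is not good, replace (5) by the trivial bound $1$. Parts 2 and 3 then contribute $\tilde O(\epsilon^{-4})$. This case has probability at most $\beta\le\epsilon^4$ under $\mu_{S_1}$, so it adds $\tilde O(1)$. This proves (ii). □

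*Proof of Lemma 3.3.* The shared coins specify i.i.d. uniform pairs $(\omega_t,u_t)\in\Omega\times[0,1]$ for $t\ge1$, and an independent random function $h:\Omega\to\{0,1\}^b$.

The encoder finds the first $t^*$ with $u_{t^*}<\mu(\omega_{t^*})$. Then $\omega=\omega_{t^*}$ has law $\mu$, and the encoder sends $h(\omega)$. The decoder lists all $\omega_t$ with $t\le2|\Omega|$ and $u_t<e^{4(\kappa+1)}\nu(\omega_t)$. It outputs a listed element with the right hash, and gives up if there is none.

The list has expected length at most $2e^{4(\kappa+1)}$. A wrong output therefore has probability at most $2^{1-b}e^{4(\kappa+1)}$. This is at most $\beta$ for some $b=O(\kappa+\log(1/\beta))$.

The element $\omega$ is listed unless $t^*>2|\Omega|$ or $\ln(\mu(\omega)/\nu(\omega))>4(\kappa+1)$. The first event has probability at most $e^{-2}$. The positive part of $\ln(\mu/\nu)$ has $\mu$-expectation at most $\mathrm{KL}(\mu\|\nu)+1$. So if $\mathrm{KL}(\mu\|\nu)\le\kappa$, Markov's inequality bounds the probability of the second event by $1/4$. □

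*Proof of Theorem 3.1.* If $\eta>\epsilon$, store the approximation of Fact 4(b), never output CHANGE, and apply Fact 1. So let $\eta\le\epsilon$. By ignoring surplus points we may assume $m\le\lceil\max\{m_0,M^2\}\rceil$. This increases $B$ by at most $1$.

(a) Run Lemma 3.3 independently $\lceil\log_2(8/\delta)\rceil$ times, with $\mu=\mu_{S_1}$, $\nu=\mu_{S_2}$, and $\beta$ as in Lemma 3.2. Take $\kappa$ to be the bound in Lemma 3.2(ii). If every run gives up, output CHANGE. Otherwise take the first decoded $\omega$ and output $\hat\Delta(A)=S_2(A)-\omega(A)$.

For a fixed pair of samples, say that the procedure *errs* in either of two cases: it uses an $\omega$ with $|\omega(A)-S_1(A)|>\epsilon/2$ for some $A$, or it outputs CHANGE on a close pair. The probability of erring is at most
$$2\beta\lceil\log_2(8/\delta)\rceil+\delta/8\le\delta/4.$$

We remove the shared coins by Newman's argument [22]. There are at most $|X|^{2m}$ pairs of samples. By Hoeffding's inequality and a union bound, there is a fixed list of $O(m\delta^{-2}\log(2|X|))$ settings of the coins such that, on every pair, at most a fraction $\delta/2$ of them err. The encoder picks one at random and appends its index, which takes $\tilde O(1)$ bits.

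With probability at least $1-\delta/2$, both windows are faithful and satisfy the bound of Fact 1. Suppose this holds and the procedure does not err. Then any $\hat\Delta$ it outputs is accurate to within $\epsilon/2+\epsilon/4$. By Claim 3.1, it outputs CHANGE only if $d_{\mathcal D}(P_1,P_2)>\eta$.

(b) Store the points of $S_1$ given by Fact 4(a). For each trace of $\mathcal A$ on them, choose a representative by a fixed rule. The representatives form a family $\mathcal A'\subseteq\mathcal A$ of size $\epsilon^{-O(1)}$, which the decoder can reconstruct. By Fact 4(c), they cut $X$ into $\epsilon^{-O(1)}$ cells.

Apply the procedure of (a) to $\mathcal A'$, with the cells as the domain. Its probability of erring was bounded for every fixed pair of samples, so the dependence of $\mathcal A'$ on $S_1$ is harmless. A pair that is close for $\mathcal A$ is also close for $\mathcal A'$.

When a description is decoded, output $\hat\Delta(A)=S_2(A)-\omega(A')$, where $A'$ represents $A$. This adds at most $\epsilon/4$ to the error in (a), for a total of $\epsilon$. □

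## B Proof of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* Let $Q=(80\epsilon^2\ln(1/\epsilon))^{-1/(d+1)}$ and choose a prime $q\in[Q/2,Q]$. Let $X=\mathbb F_q^d$, with uniform distribution $U$. Then $|X|\ln|X|\le\epsilon^{-2}\le m$.

Let $\mathcal A$ consist of the affine hyperplanes. Among any $d+1$ points on a hyperplane, one lies in the affine hull of the others. Hence the VC-dimension is at most $d$.

*The distributions.* Choose $q^{d-1}$ classes of parallel hyperplanes, and form $\lfloor q/2\rfloor$ disjoint pairs within each class. This gives $N\asymp q^d=\tilde\Omega(M)$ pairs $(H_j,H_j')$. Put
$$f_j=\frac{\epsilon q}{2}\big(1_{H_j}-1_{H_j'}\big),\qquad p_\theta=1+\sum_j\theta_jf_j .$$
Non-parallel hyperplanes meet in a set of measure $q^{-2}$. So the $f_j$ are centered and orthogonal under $U$, with $E_Uf_j^2=\epsilon^2q/2$.

When $p_\theta\ge0$, let $P_\theta$ have density $p_\theta$ with respect to $U$. We claim that
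$$d_{\mathcal A}(P_\theta,P_{\theta'})=\epsilon\|\theta-\theta'\|_\infty,\qquad d_{\mathcal D}(P_\theta,P_{\theta'})\le3\epsilon\|\theta-\theta'\|_\infty.\tag{6}$$
For the equality, $E_U[f_j1_H]$ is $\pm\epsilon/2$ when $H$ is $H_j$ or $H_j'$, and is $0$ for every other hyperplane.

For the inequality, a nonempty member of $\mathcal D$ is a hyperplane, possibly with a flat $F$ of codimension two removed. A linear form is either constant or equidistributed on $F$. So $E_U[f_j1_F]=0$ unless $F$ lies in $H_j$ or $H_j'$. That happens for at most $q+1$ indices, and then $|E_U[f_j1_F]|=\epsilon/(2q)$. This proves (6).

Each point lies on one hyperplane of each class, so
$$\sum_jf_j(x)^2\le\epsilon^2q^{d+1}/4\le\frac1{320\ln(1/\epsilon)}.$$
If the $\theta_j$ are independent, centered and in $[-1,1]$, Hoeffding's inequality gives
$$\Pr\big[\|p_\theta-1\|_\infty>1/4\big]\le2|X|\epsilon^{10}\le0.01.\tag{7}$$

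Suppose the summary takes at most $2^s$ values. A point of $X$ costs $O(\log(1/\epsilon))$ bits, so it suffices to bound $s$ from below.

*The term $M^2/m$.* Let $G$ be the set of $\theta\in[-\frac12,\frac12]^N$ with $\|p_\theta-1\|_\infty\le\frac12$. Let $L_\theta$ be the law of the summary $\Sigma$ when $P_1=P_\theta$.

Fix $j$, and consider the unit segments that cross the cube in direction $j$. By (7) and $\|f_j\|_\infty\le1/4$, at least $99\%$ of them lie in $G$. Let $\theta^-,\theta^+$ be the ends of such a segment. With $P_2=P_{\theta^-}$, the test must distinguish $P_1=P_{\theta^-}$ from $P_1=P_{\theta^+}$, by (6). Hence
$$\sum_\sigma|L_{\theta^+}(\sigma)-L_{\theta^-}(\sigma)|\ge2/3.$$
In particular $s\ge1$. Integrate the derivative along these segments and sum over $j$. Since $G$ has volume at most $1$, some $\theta\in G$ satisfies
$$\sum_j\sum_\sigma|\partial_jL_\theta(\sigma)|\ge N/2.\tag{8}$$

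Fix this $\theta$, and let $x_1,\dots,x_m$ be the reference window. Differentiating the product density gives
$$\partial_jL_\theta(\sigma)=E_\theta\Big[1\{\Sigma=\sigma\}\sum_t\frac{f_j(x_t)}{p_\theta(x_t)}\Big].$$
Put $g_\sigma=\sum_j\operatorname{sign}(\partial_jL_\theta(\sigma))\,f_j/p_\theta$. Each $g_\sigma$ is centered under $P_\theta$. By orthogonality, $\sum_{x\in X}g_\sigma(x)^2\le2|X|N\epsilon^2q$.

The left side of (8) equals $E_\theta\sum_tg_\Sigma(x_t)$. Let $n^*$ be the largest multiplicity of a point in the window. Symmetrization and the maximal inequality for $2^s$ Rademacher sums give
$$\frac N2\le E_\theta\max_\sigma\sum_tg_\sigma(x_t)\le2\sqrt{2s}\;E_\theta\max_\sigma\Big(\sum_tg_\sigma(x_t)^2\Big)^{1/2}\le4\sqrt{s|X|N\epsilon^2q\,E_\theta n^*}.$$
Each multiplicity is binomial with mean at most $3m/(2|X|)$. By Jensen's inequality, $\exp(E_\theta n^*)\le|X|e^{3m/|X|}$, so $E_\theta n^*\le4m/|X|$. Therefore
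$$s\ge\frac{N}{256\,\epsilon^2qm}=\tilde\Omega(M^2/m).$$

*The term $M\eta^2/\epsilon^2$.* Let $\eta>0$ and $K=\lceil3\epsilon/\eta\rceil$. In the gap-$\ell_\infty$ problem, two parties hold $a,a'\in\{0,\dots,K\}^N$ and must distinguish $\|a-a'\|_\infty\le1$ from $\|a-a'\|_\infty=K$. With error bounded away from $1/2$, this takes $\Omega(N/K^2)$ bits of communication, even with shared coins [6].

The parties draw shared random signs $\tau_j$ and set $\theta_j=\tau_ja_j/K$ and $\theta_j'=\tau_ja_j'/K$. By (7), both $P_\theta$ and $P_{\theta'}$ are defined with probability at least $0.98$. The first party samples from $P_\theta$ and sends the summary. The second samples from $P_{\theta'}$ and runs the decoder. By (6), this solves the problem with error at most $1/3+0.02$. Hence $s=\Omega(N/K^2)=\tilde\Omega(M\eta^2/\epsilon^2)$. □

*Proof of Theorem 4.2.* Suppose at most $k$ points are stored. The alarm probability is a function of the bit string and of a tuple of at most $k+m$ points, namely the stored points followed by $S_2$.

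Color each $(k+m)$-element subset of $\mathbb N$ by the table of these probabilities, rounded down to multiples of $0.01$. The table ranges over all bit strings and all such tuples from the subset, indexed by rank. There are finitely many colors, so Ramsey's theorem gives an infinite monochromatic set $W$. The entries of any tuple from $W$ are the smallest elements of some $(k+m)$-element subset of $W$. Hence, for a given bit string, tuples from $W$ with the same order type have alarm probabilities within $0.01$.

Let $K=\lfloor1/\epsilon\rfloor$. Let $P_1$ be uniform on $K$ consecutive blocks of $W$, each with $2n$ elements. Let $g_b$ send the $i$th element of block $b$ to its $\lceil i/2\rceil$th element, and fix the other blocks. The image of $P_1$ under $g_b$ is at $\mathcal A$-distance $1/K\ge\epsilon$ from $P_1$.

Choose $b$ uniformly, independently of the summary. Couple an unchanged window $y_1,\dots,y_m$ with the changed window $g_b(y_1),\dots,g_b(y_m)$. The decoder's two tuples have the same order type unless a stored point lies in block $b$, or $g_b$ merges two distinct $y_t$. The first event has probability at most $k/K$. The second has probability at most $0.01$ when $n$ is large. The alarm probabilities must differ by at least $1/3$, so $k\ge0.3K$.

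For the remark about $\phi_{\mathcal A}$ in Section 4, take $K=\lfloor\epsilon^{-2}\rfloor$ instead. The upper half of block $b$ drops from probability $1/(2K)$ to $0$. Its relativized discrepancy is $(2K)^{-1}/\sqrt{1/(4K)}=K^{-1/2}\ge\epsilon$, and the same argument applies. □

## C Proof of Theorem 5.1

By ignoring surplus points, assume $m\le\lceil\max\{m_0,\epsilon^{-d}\}\rceil$. Let $r=2^J$ be the largest power of two not exceeding $\min\{m^{1/d},\eta^{-2/(d+1)},1/\epsilon\}$. The claimed memory is $\tilde O(1/(r\epsilon^2))$. Put
$$\gamma=\frac{\epsilon}{8(J+1)},\qquad k=\Big\lceil\frac{25\ell}{r\gamma^2}\Big\rceil,\qquad u=\sqrt{\ell/k}\le\frac{\gamma\sqrt r}{5}\le\frac1{40\sqrt r}.$$
If $k\ge m$, store both windows and use Fact 1. Otherwise store the first $k$ points $T_i$ of each $S_i$, and build the chain from $T_1$.

With probability at least $1-3\delta/4$, the samples $S_1,S_2,T_1,T_2$ are faithful and both windows satisfy the bound of Fact 1. Assume this. Then $\sqrt{S_1(D)}\le2^{-j/2}+2u$ on $\mathcal D_j$, so (4) holds for $S_1$.

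*Level $J$.* Output CHANGE if $T_2(D)>4/r$ for some $D\in\mathcal D_J$. This cannot happen when $d_{\mathcal D}(P_1,P_2)\le\eta$, because then
$$\sqrt{T_2(D)}\le r^{-1/2}+2u+\sqrt{\eta/2}<2r^{-1/2}.$$
If no such $D$ exists, (1) gives $|T_i(D)-P_i(D)|\le\gamma$ for all $D\in\mathcal D_J$ and $i=1,2$. So we know $\Delta(A)-\Delta(\pi_JA)$ to within $4\gamma$, for every $A$.

*Levels $j<J$.* Let $z$ be the vector of differences $S_2(D)-S_1(D)$ over $D\in\bigcup_{j<J}\mathcal D_j$. If $d_{\mathcal D}(P_1,P_2)\le\eta$, then (5) holds by Claim 3.1. Summing it gives $\|z\|_2^2\le V$ for a known threshold
$$V=\tilde O(r^{d-1}/m+r^d\eta^2)=\tilde O(1/r).$$

Each point adds a known vector to $z$, so linear sketches of $z$ can be maintained in one pass. The points of $T_1$ are entered once the chain is built. We keep two sketches, each failing with probability at most $\delta/8$.

- The sketch of [2] uses $\tilde O(1)$ bits and returns a number between $\|z\|_2^2$ and $2\|z\|_2^2$. If this number exceeds $2V$, output CHANGE.
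- Otherwise $\|z\|_2^2\le2V$. A CountSketch [13] with $\tilde O(1+V/\gamma^2)$ bits then returns every coordinate of $z$ to within $\gamma$.

In the second case, (3) and Fact 1 give $\Delta(\pi_JA)$ to within $2J\gamma+\epsilon/4$. Adding the estimate from level $J$, the total error is at most $(2J+4)\gamma+\epsilon/4\le\epsilon$. The stored points, sketches and hash seeds together have size $\tilde O(1/(r\epsilon^2))$. □
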